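# Sharp Limits on Imbalance and on the Number of Groups for the Permutation Test of Coefficient Alpha

Claude

*Autonomous unpublished manuscript*

## Abstract

The studentized permutation test of Pauly, Umlauft and Ünlü for equality of coefficients alpha is known to be asymptotically exact for a fixed number of groups of comparable size. We determine how far this result extends, uniformly over the units in which the groups are scored. The number of items is fixed, and the responses are centred and satisfy uniform moment and non-degeneracy conditions.

For $K$ groups with total size $N$ and smallest size $n$, the permutation distribution is asymptotically correct if $N\sqrt K=o(n^2)$. With at least three items, this condition is necessary, already for normal data, if $K$ is bounded or if the group sizes are comparable and $K=o(n^2)$. The sharp ranges are therefore $n_2=o(n_1^2)$ for two groups and $K=o(n^{2/3})$ for comparable groups. The asymptotically distribution-free (ADF) test, which permutation is meant to improve, remains valid whenever $K=o(n^2)$.

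Well beyond these ranges, we construct normal examples with diverging variance ratios in which the type I error of the permutation test is arbitrarily close to one. If the groups are not centred, this can happen with two fixed distributions, equal covariance matrices and equal sample sizes, provided there are enough items.

## 1. Introduction

Coefficient alpha (Cronbach, 1951) is often compared across populations, test versions or school classes. Normal-theory comparisons go back to Feldt (1969), and Maydeu-Olivares et al. (2007) developed ADF inference. Because the ADF test is liberal in small samples, Pauly et al. (2018) proposed to take its critical value from the permutation distribution. They proved asymptotic exactness for two fixed centred distributions with finite eighth moments, when $n_1/N$ converges quickly to a limit in $(0,1)$. They also outlined the extension to $K$ groups and named the comparison of school classes as an application.

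Their proof rests on the theory of studentized permutation tests (Janssen, 1997; Chung & Romano, 2013; Pauly et al., 2015), to which Fogarty (2021) added higher-order refinements. In this theory the number of groups is fixed, and permutation provides finite-sample exactness under exchangeability at no first-order cost. Two natural designs are not covered: one class compared with a large norm sample, and many classes compared with each other.

Alpha does not change when all scores in a group are multiplied by a constant, and neither does the ADF test. It is therefore natural to ask for a guarantee that is uniform in these constants. We show that, in this sense, permutation has a strictly smaller range of validity than the ADF test, and we find that range for both designs. For many groups of comparable size we also obtain the sharp condition when the variance ratio between groups is restricted.

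Expansions for the null moments of Wald-type homogeneity statistics are due to Welch (1951) and Kulinskaya et al. (2011). Akritas & Papadatos (2004) studied heteroscedastic layouts with many groups. Our expansion is of the same kind, but it is carried out under permutation and for a pooled distribution whose kurtosis diverges. Chen et al. (2026) study a related effect of dominant units on studentized inference in randomized experiments. To our knowledge, the thresholds below are new. The exponent $2/3$ is familiar from Hotelling's statistic in growing dimension, where the $\chi^2$ approximation itself fails. Here that approximation remains correct, and the failure is caused by permuting.

Section 2 describes the model and Section 3 states the results. Section 4 concludes. All proofs are in the Appendix.

## 2. Statistical Model

Fix the number of items $k\ge2$. Let $J=\mathbf 1\mathbf 1'$ and $A(u)=\frac{k}{k-1}(J-I)-uJ$. Coefficient alpha of a covariance matrix $\Sigma$ satisfies

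$$\alpha_C(\Sigma)-u=\frac{\operatorname{tr}(A(u)\Sigma)}{\mathbf 1'\Sigma\mathbf 1}\qquad\text{for all }u. \tag{1}$$

For a centred law $P$ with covariance matrix $\Sigma$, the ADF limit variance of sample alpha is

$$\tau^2(P)=\frac{\mathbb E\,[Y'A(\alpha_C(\Sigma))Y]^2}{(\mathbf 1'\Sigma\mathbf 1)^2},\qquad Y\sim P .$$

A family $\mathcal P$ of centred laws is *regular* if $\mathbb E\|Y\|^8$ is bounded on $\mathcal P$, and $\mathbf 1'\Sigma\mathbf 1$ and $\tau^2$ are bounded away from zero. It is *strongly regular* if, in addition, every moment of $\|Y\|$ is bounded on $\mathcal P$.

We observe independent vectors

$$X_{ji}=s_jY_{ji},\qquad Y_{ji}\sim P_j\in\mathcal P,\qquad i\le n_j,\quad j\le K,$$

where $s_j>0$ is the unit of group $j$. The sizes are ordered as $n=n_1\le\dots\le n_K$ and sum to $N$. They are *comparable* if $n_K=O(n)$. The units satisfy

$$\max_j s_j^2\big/\min_j s_j^2\le V,$$

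where $V=\infty$ means no restriction. A *null configuration* is a choice of laws and units for which all groups have the same coefficient $\alpha_0$. All limits are taken as $n\to\infty$. The design, $V$ and the configuration may depend on $n$.

**The tests.** Let $\hat\Sigma_j$ be the sample covariance matrix of group $j$ and $\hat\alpha_j=\alpha_C(\hat\Sigma_j)$. In the present notation, the ADF estimate of the variance of $\hat\alpha_j$ is

$$\hat v_j=\frac{1}{n_j(n_j-1)}\sum_{i=1}^{n_j}\left[\frac{(X_{ji}-\bar X_j)'A(\hat\alpha_j)(X_{ji}-\bar X_j)}{\mathbf 1'\hat\Sigma_j\mathbf 1}\right]^2 .$$

The statistics of Pauly et al. (2018) are

$$T=\frac{\hat\alpha_1-\hat\alpha_2}{\sqrt{\hat v_1+\hat v_2}}\quad(K=2),\qquad Q=\min_u\sum_{j=1}^K\frac{(\hat\alpha_j-u)^2}{\hat v_j}.$$

They may be defined arbitrarily when a denominator vanishes. The ADF test refers $Q$ to the $\chi^2_{K-1}$ distribution function $G_{K-1}$.

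A superscript $\pi$ indicates that the $N$ vectors have been reassigned to the groups at random, and $\mathbb P^\pi$ denotes probability given the data. At level $\alpha\in(0,1)$, the permutation test rejects when the statistic exceeds its conditional $(1-\alpha)$-quantile. The two-sided test based on $T$ uses the $\alpha/2$- and $(1-\alpha/2)$-quantiles. Randomization at the critical value does not affect our results.

We call the permutation test *uniformly valid* if, along every sequence of null configurations,

$$\sup_x\big|\mathbb P^\pi(Q^\pi\le x)-\mathbb P(Q\le x)\big|\to0\quad\text{in probability.}$$

**A family of normal laws.** Fix $\alpha_0<1$ and put $r=k-1$. Let $x_0,\dots,x_r$ be the coordinates of $x$ in an orthonormal basis $e_0=\mathbf 1/\sqrt k,e_1,\dots,e_r$. With $y_0=\sqrt{1-\alpha_0}\,x_0$ and $y_i=x_i/\sqrt r$,

$$x'A(\alpha_0)x=k\,(y_0^2-y_1^2-\dots-y_r^2). \tag{2}$$

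Let $\mathcal N_1$ be the law under which $y_0,x_1,\dots,x_r$ are independent standard normal. It has a compound symmetric covariance matrix and coefficient $\alpha_0$. The map

$$(y_0,y_1)\mapsto(y_0\cosh t+y_1\sinh t,\ y_0\sinh t+y_1\cosh t)$$

preserves (2) and multiplies the variance of the total score by $w=\cosh^2t+r^{-1}\sinh^2t$. Denote the image of $\mathcal N_1$ by $\mathcal N_w$. This is a nonsingular normal law with coefficient $\alpha_0$ and $\tau(\mathcal N_w)=\tau(\mathcal N_1)/w$.

## 3. Limits of the Permutation Procedure

### 3.1 The Range of Validity

Define

$$\Lambda=\frac{\sqrt K}{n}\,\min\Big\{\frac Nn,\;V^2\Big\}.$$

**Theorem 1.** *Let $\mathcal P$ be regular, and strongly regular if $K$ is unbounded.*

*(a) If $K=o(n^2)$, then $\sup_x|\mathbb P(Q\le x)-G_{K-1}(x)|\to0$ along every sequence of null configurations.*

*(b) If $\Lambda\to0$, the permutation test is uniformly valid, and its type I error tends to $\alpha$ uniformly. For $K=2$, the type I errors of the tests based on $T$ do so as well.*

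*(c) Let $V=\infty$, $k\ge3$ and $\mathcal N_1\in\mathcal P$. Suppose that $K$ is bounded, or that the sizes are comparable and $K=o(n^2)$. Then the permutation test is uniformly valid if and only if*
$$N\sqrt K=o(n^2).$$

With $K=2$ and $V=1$, part (b) gives the permutation result of Pauly et al. (2018) without any condition on $n_1/N$.

The threshold has a simple explanation. Suppose that the smallest group has a much larger variance than the others. A permuted group of size $n$ then receives about $n^2/N$ of its observations, and these determine the estimate. Thus the effective size of the permuted group is $n^2/N$. If this is large, the group's contribution to $Q^\pi$ has a bias of order $N/n^2$. The biases of $K$ such groups add up, while the standard deviation of $Q$ is only about $\sqrt{2K}$.

### 3.2 Two Unbalanced Groups

Write $\Phi$ for the standard normal distribution function and $z_\beta$ for its $\beta$-quantile.

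**Theorem 2.** *Let $K=2$. Let $P_1,P_2$ be fixed members of a regular family with equal coefficients, and put $\tau_j=\tau(P_j)$. Assume $s_2^2/s_1^2=o(n_1/N)$.*

*(a) If $n_1^2/n_2\to0$, the type I errors of the one-sided and two-sided permutation tests based on $T$ converge to $\Phi(-\gamma z_{1-\alpha})$ and $2\Phi(-\gamma z_{1-\alpha/2})$, respectively, where*
$$\gamma=\frac{\tau_2}{\tau_1+\sqrt{\tau_1^2+\tau_2^2}}.$$

*(b) If $n_1^2/n_2\to\lambda\in(0,\infty)$, $P_1=P_2=\mathcal N_1$ and $\alpha<\lambda e^{-\lambda}$, the permutation critical value for $Q$ tends to infinity in probability.*

If the groups differ only in their unit, then $\gamma=\sqrt2-1$. In case (a), the two-sided 5% test then has a limiting type I error of about **41.7%**, whatever the common law. For $P_1=\mathcal N_1$ and $P_2=\mathcal N_w$ we have $\gamma=1/(w+\sqrt{1+w^2})$, so the limiting two-sided error approaches one as $w$ grows.

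### 3.3 Many Groups

For a null configuration, let $P$ be the average law of the $N$ observations, and write $P\xi=\int\xi\,dP$. By (1), $P$ also has coefficient $\alpha_0$. Let $f$ and $g$ be the positive multiples of $x'A(\alpha_0)x$ and $(\mathbf 1'x)^2$ with $Pf^2=Pg=1$. Put

$$a=Pf^3,\qquad b=Pfg,\qquad c=Pg^2,\qquad d=Pf^2g,$$

$$B=2a^2-10ab+6b^2+6d-3c,\qquad \nu=\frac{\max_j s_j^4}{N^{-1}\sum_jn_js_j^4}.$$

Then $1\le\nu\le\min\{N/n,V^2\}$. The next result gives the permutation distribution up to and including the critical order.

**Proposition 1.** *Let $\mathcal P$ be strongly regular, $K\to\infty$ and $K=o(n^2)$. Along null configurations with $\sqrt K\,\nu/n=O(1)$,*

$$\sup_x\Big|\mathbb P^\pi\Big(\frac{Q^\pi-K}{\sqrt{2K}}\le x\Big)-\Phi(x-\delta)\Big|\to0\quad\text{in probability,}$$

*where*

$$\delta=\frac1{\sqrt{2K}}\Big[B\sum_{j=1}^K\frac1{n_j}-(3b-a)^2\frac{K^2}N\Big]=O\Big(\frac{\sqrt K\,\nu}{n}\Big).$$

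*The type I error of the permutation test is $\Phi(-z_{1-\alpha}-\delta)+o(1)$.*

Both signs of $\delta$ occur with normal data.

**Theorem 3.** *Let $k\ge3$, let the sizes be comparable, and let $K=o(n^2)$ and $\liminf\Lambda>0$.*

*(a) With all $P_j=\mathcal N_1$, the units can be chosen within the bound $V$ so that the upper limit of the type I error is below $\alpha$. If $\Lambda\to\infty$, they can be chosen so that the error tends to zero.*

*(b) Let $V=\infty$. For some fixed $w$, there are null configurations with $P_j\in\{\mathcal N_1,\mathcal N_w\}$ for which the lower limit of the type I error is above $\alpha$. If $K/n^{2/3}\to\infty$, they can be chosen so that the error tends to one.*

Hence, for $k\ge 3$, comparable sizes and $K=o(n^2)$, the condition $\sqrt K\min\{K,V^2\}=o(n)$ is sharp for every $V$.

As an explicit example, take equal sizes with $K^{3/2}/n\to\lambda\in(0,\infty)$. Let all groups have law $\mathcal N_1$, and multiply the covariance matrix of one group by $\sqrt K$. The proof shows that the type I error converges to

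$$\Phi\Big(-z_{1-\alpha}-\frac{\lambda\,(k-2)^2}{\sqrt2\,k(k-1)}\Big). \tag{3}$$

### 3.4 Remarks on the Centring Assumption

Like Pauly et al. (2018), we have assumed centred responses. This is no restriction for the ADF test. For the permutation test it cannot be dropped, even when the distributions are fixed and the design is balanced.

**Theorem 4.** *Let $\alpha_0<1$, $\alpha\in(0,1)$ and $\eta>0$. For all sufficiently large $k$, there is a finitely supported $X\in\mathbb R^k$ with a nonsingular compound symmetric covariance matrix and coefficient $\alpha_0$ that has the following property. If the two groups are distributed as $X$ and $-X$, and $n_1=n_2\to\infty$, then $T$ is asymptotically standard normal, but the two-sided permutation test eventually rejects with probability at least $1-\eta$.*

In this example the ADF variance is positive in each group and zero for the pooled law. Chung & Romano (2013, Theorem 3.1) exclude this case by assumption.

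## 4. Conclusion

Under our moment conditions, the permutation test for coefficient alpha is valid, uniformly in the units, up to $n_2=o(n_1^2)$ for two groups and up to $K=o(n^{2/3})$ for comparable groups. Neither range can be enlarged, even under normality. The loss comes from pooling observations on different scales, so simulations with identically distributed groups cannot reveal it. The ADF test and the parametric bootstrap of Pauly et al. (2018) do not depend on the units or means of the groups.

Our results are asymptotic, and the examples in Theorems 2 and 3 need diverging variance ratios. When $K\to\infty$ and the sizes are not comparable, we have proved only that $\Lambda\to0$ is sufficient. We have also not determined how many moments are needed when $K\to\infty$.

## A. Mathematical Appendix

We use the finite-population central limit theorem (Hájek, 1960) in the following form. Suppose that $m$ of $M\ge2m$ numbers are drawn without replacement, and that the population has variance tending to one and fourth central moment $o(m)$. Then the centred sample sum, divided by $\sqrt{m(1-m/M)}$, is asymptotically standard normal.

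### Expansion for One Group

The following setting covers observed and permuted groups alike. Take $M$ independent vectors $s_iY_i$, where the $Y_i$ have laws in $\mathcal P$ with common coefficient $\alpha_0$. Draw $X_1,\dots,X_m$ from them without replacement. The case $m=M$ is allowed.

Define $P,f,g,a,b,c,d,B,\nu$ from the $M$ vectors as in Section 3.3, and put $\tau=\tau(P)$ and $\varepsilon=\sqrt{\nu/m}$. A bar denotes an average over the sample. With $\hat\alpha$ and $\hat v$ computed from the sample, let

$$Z=\sqrt m\,\bar f,\qquad t^2=\frac{(\hat\alpha-\alpha_0)^2}{\hat v},\qquad U=\frac{\tau(\hat\alpha-\alpha_0)}{\sqrt m\,\hat v},\qquad W=\frac{\tau^2}{m\hat v}.$$

**Lemma 1.** *Let $\varepsilon\to0$.*

*(a) If $\mathcal P$ is regular, then $\mathbb EZ^2=1$, $U=Z+o_p(1)$, $W=1+o_p(1)$ and $t^2=Z^2+o_p(1)$.*

*(b) If $\mathcal P$ is strongly regular, then $B$ and $(3b-a)^2$ are $O(\nu)$. There is an event, determined by the unordered sample, whose complement has probability $O(\varepsilon^q)$ for every $q$. After $t^2,U,W$ are set to zero outside it,*

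$$\|t^2-Z^2\|_2+\|U-Z\|_2+\|W-1\|_2=O(\varepsilon),$$

$$\mathbb Et^2=1+\frac Bm+O\Big(\frac{\varepsilon}{\sqrt m}+\varepsilon^3+\frac\nu M\Big),\qquad \mathbb EU=\frac{3b-a}{\sqrt m}+O\Big(\frac1{\sqrt m}+\varepsilon^2\Big).$$

*The constants depend only on $\mathcal P$ and $q$.*

*Proof.* We prove (b) first. For random variables, $O(\cdot)$ denotes a bound in every $L^q$. Such bounds multiply, by Hölder's inequality.

*Step 1: sample averages.* Rescale so that the average of the $s_i^4$ is one. Then $\max s_i=\nu^{1/4}$. Let $1/\kappa$ be the average of the $s_i^2$, so that $1\le\kappa\le\sqrt\nu$. The coefficients of $f$ are $O(1)$, and those of $g$ are $O(\kappa)$. Moreover,

$$P\|x\|^q=O(\nu^{q/4-1})\quad(q\ge4),\qquad P\|x\|^q=O(\kappa^{-1}\nu^{(q-2)/4})\quad(q\ge2).$$

Thus $a=O(\sqrt\nu)$, $b=O(\kappa)$, $c=O(\kappa^2)$ and $d=O(\nu)$.

If $P\xi=0$ and $q\ge2$, then

$$\|\bar\xi\|_q\le C_q\big\{(P\xi^2/m)^{1/2}+m^{1/q-1}(P|\xi|^q)^{1/q}\big\}.$$

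To see this, condition on the $M$ vectors. By Hoeffding (1963, Theorem 4), absolute central moments of order $q$ are bounded by those for sampling with replacement, to which Rosenthal's (1970) inequality applies. Then apply Rosenthal's inequality to the averages of $\xi$ and $\xi^2$ over the $M\ge m$ independent vectors.

Consequently, for a homogeneous polynomial $p$ of degree $j\in\{2,3,4\}$ with bounded coefficients,

$$\bar X=O((\kappa m)^{-1/2}),\qquad \bar p-Pp=O(\nu^{(j-2)/4}m^{-1/2}). \tag{4}$$

*Step 2: the statistics.* Write $\hat p=m^{-1}\sum_ip(X_i-\bar X)$, and put

$$\Delta=\hat f/\hat g,\qquad D=\widehat{f^2}-2\Delta\,\widehat{fg}+\Delta^2\,\widehat{g^2}.$$

By (1) and the definition of $\hat v$, we have $\hat\alpha-\alpha_0=\tau\Delta$ and

$$(t^2,\,U,\,W)=\frac{m}{(m-1)D}\,\big(m\hat f^{\,2},\ \sqrt m\,\hat f\hat g,\ \hat g^{\,2}\big). \tag{5}$$

For quadratic $p$ we have $\hat p=\bar p-p(\bar X)$. For quartic $p$ with bounded coefficients, Taylor's formula and (4) give $\hat p=\bar p-(P\nabla p)'\bar X+O(\nu^{1/4}/m)$, where $P\nabla p=O(1)$. With $\ell(x)=(P\nabla(f^2))'x$, it follows that

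$$\hat f=\bar f+O(1/m),\qquad \hat g=\bar g+O(1/m)=1+O(\varepsilon),\qquad \widehat{f^2}=\overline{f^2}-\bar\ell+O(\varepsilon/\sqrt m),$$

$$\widehat{fg}=\overline{fg}+O(\kappa/\sqrt m)=b+O(\kappa\varepsilon),\qquad \widehat{g^2}=c+O(\kappa^2\varepsilon).$$

On $\{\hat g\ge1/2\}$ we therefore have $\Delta=\bar f\,(2-\bar g)+O(1/m+\varepsilon^2/\sqrt m)$. Put $\rho=\varepsilon/\sqrt m+\varepsilon^3$ and

$$\xi=f^2-1-\ell-2bf,\qquad \zeta=2b(g-1)-2(fg-b)+cf .$$

Since $\kappa/\sqrt m\le\varepsilon$, substitution yields

$$D=1+\bar\xi+\bar f\bar\zeta+O(\rho),\qquad \bar\xi=O(\varepsilon),\qquad \bar f\bar\zeta=O(\varepsilon^2).$$

By Markov's inequality, the event $\{\hat g\ge1/2,\ D\ge1/2\}$ fails with probability $O(\varepsilon^q)$ for every $q$. On this event, (5) gives $W=1+O(\varepsilon)$ and

$$t^2=Z^2-2Z\sqrt m\,f(\bar X)+Z^2\big(-\bar\xi+\bar\xi^{\,2}-\bar f\bar\zeta\big)+O(\rho), \tag{6}$$

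$$U=Z(\bar g-\bar\xi)+O(m^{-1/2}+\varepsilon^2). \tag{7}$$

The complementary event is absorbed in the remainders by Hölder's inequality. This proves the $L^2$ bounds.

*Step 3: expectations.* Given the selected indices, the $X_i$ are independent, and both $X_i$ and $f(X_i)$ are centred. Hence

$$\mathbb EZ^2=1,\qquad \mathbb E\,Z\sqrt m f(\bar X)=1/m,\qquad \mathbb EZ\bar h=Pfh/\sqrt m$$

for square-integrable $h$. As $Pf\xi=a-2b+O(1)$, the formula for $\mathbb EU$ follows from (7).

Sampling without replacement also gives

$$|\mathbb Eh_1(X_1)h_2(X_2)-Ph_1Ph_2|\le(Ph_1^2\,Ph_2^2)^{1/2}/(M-1). \tag{8}$$

Expand $Z^2=m^{-1}\sum_{i,j}f(X_i)f(X_j)$. In $\mathbb EZ^2\bar\xi$ only the terms with $i=j$ survive, so

$$\mathbb EZ^2\bar\xi=Pf^2\xi/m+O(\nu/M).$$

Now let $(h_1,h_2)$ be $(\xi,\xi)$ or $(f,\zeta)$, and consider $\mathbb EZ^2\bar h_1\bar h_2$. The terms with $i=j$ contribute

$$\mathbb E\,\overline{f^2}\,\bar h_1\bar h_2=Ph_1h_2/m+O(\varepsilon^3+\nu/M).$$

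The terms with $i\ne j$ contribute $2(m-1)m^{-2}\,\mathbb E(fh_1)(X_1)(fh_2)(X_2)$. For this expectation the bound in (8) is $O(\nu^2/M)$. Hence

$$\mathbb EZ^2\bar h_1\bar h_2=\frac{Ph_1h_2+2\,Pfh_1\,Pfh_2}m+O(\varepsilon^3+\nu/M).$$

By (6), up to the stated error, $m(\mathbb Et^2-1)$ equals

$$-Pf^2\xi+P\xi^2+2(Pf\xi)^2-3Pf\zeta .$$

All terms involving $\ell$ are $O(\sqrt\nu)$. Up to $O(\sqrt\nu)$, the expression is therefore

$$-(Pf^4-2ab)+(Pf^4-4ab+4b^2)+2(a-2b)^2-3(2b^2-2d+c)=B.$$

Since $\sqrt\nu/m=\varepsilon/\sqrt m$, this proves (b).

With eighth moments only, (4) still holds in $L^2$. Step 2 then holds with $O_p$ in place of $O$, which proves (a). ∎

Add the index $j$ to the quantities of Lemma 1 for group $j$, and put $\omega_j=n_j/\tau_j^2$. Minimizing over $u$ in the definition of $Q$ gives

$$Q=\sum_jt_j^2-\frac{\big(\sum_j\sqrt{\omega_j}\,U_j\big)^2}{\sum_j\omega_jW_j}. \tag{9}$$

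For observed groups we use $M=m=n_j$ and $\nu=1$. For permuted groups we use $M=N$, and all $\tau_j$ are equal.

### ADF Asymptotics

*Proof of Theorem 1(a).* Passing to subsequences, we may assume that $K$ is fixed or tends to infinity. The $Z_j$ are independent and asymptotically standard normal. For fixed $K$, Lemma 1(a) and (9) show that $Q$ is, up to $o_p(1)$, the squared length of a projection of $(Z_1,\dots,Z_K)$ of rank $K-1$. Likewise, $T$ is asymptotically standard normal.

Let $K\to\infty$. The exceptional events of Lemma 1(b) have total probability $o(1)$. By independence,

$$\sum_j(t_j^2-Z_j^2)=O_p\big(K/n+\sqrt{K/n}\big).$$

Since $\mathbb EU_j=O(n^{-1/2})$, the last term of (9) is $O_p(1+K/n)$. Both quantities are $o_p(\sqrt K)$. Finally, $\operatorname{var}Z_j^2=2+O(1/n)$, and Lyapunov's theorem shows that $(\sum Z_j^2-K)/\sqrt{2K}$ is asymptotically standard normal. ∎

### Permutation Distribution

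Let $S_1,\dots,S_K$ be the random index sets of the permuted groups. The next lemma controls their dependence. It is a variance form of the correlation inequalities on the symmetric group of Carlen et al. (2006) and Barthe et al. (2011). We include a direct proof.

**Lemma 2.** *If $R_j$ is a square-integrable symmetric function of the observations in permuted group $j$, then $\operatorname{var}\sum_jR_j\le2\sum_j\operatorname{var}R_j$.*

*Proof.* Given the partition, the $R_j$ are independent. By the law of total variance, it suffices to prove the inequality for centred deterministic functions $r_j(S_j)$.

For a function $F$ of the partition, let $\nabla_{uv}F$ be $F$ minus its value after the indices $u$ and $v$ are exchanged. The operator $\mathcal L=\sum_{u<v}\nabla_{uv}$ is self-adjoint and satisfies

$$\mathbb E\,F\mathcal LF=\tfrac12\sum_{u<v}\mathbb E(\nabla_{uv}F)^2 .$$

Its kernel consists of the constants, and it maps functions of $S_j$ to functions of $S_j$. By orthogonality of its eigenspaces, we may thus assume that $\mathcal Lr_j=\lambda r_j$ for all $j$, with the same $\lambda>0$. An exchange affects at most two groups, so

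$$\lambda\,\mathbb E\Big(\sum_jr_j\Big)^2=\tfrac12\sum_{u<v}\mathbb E\Big(\sum_j\nabla_{uv}r_j\Big)^2\le\sum_{u<v}\sum_j\mathbb E(\nabla_{uv}r_j)^2=2\lambda\sum_j\mathbb Er_j^2 .\qquad∎$$

**Lemma 3.** *Let $K$ be fixed or tend to infinity. Let $y_1,\dots,y_N$ be numbers with $\sum y_i=0$, $\sum y_i^2=N-1$ and $m_4=N^{-1}\sum y_i^4=o(n)$. If $K\to\infty$, assume also $N^{-1}\sum y_i^6=O(n^2)$. Then the distribution function of*
$$L=\sum_jn_j^{-1}\Big(\sum_{i\in S_j}y_i\Big)^2$$
*differs from $G_{K-1}$ by $o(1)$ uniformly.*

*Proof.* Reveal the groups in order, and let $\mathcal F_j$ be generated by the first $j-1$ of them. The remaining population has size $N_j\ge(K-j+1)n_j$. Let $\mu_j$ be its mean and $\sigma_j^2$ its variance with divisor $N_j-1$. Helmert's decomposition gives

$$L=\sum_{j<K}H_j^2,\qquad H_j=\frac{\sum_{i\in S_j}(y_i-\mu_j)}{\sqrt{n_j(1-n_j/N_j)}},\qquad \mathbb E(H_j^2\mid\mathcal F_j)=\sigma_j^2 .$$

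The remaining population is itself a simple random sample. Its fourth central moment therefore has expectation at most $16m_4$, and, uniformly in $j$,

$$\mathbb E|\sigma_j^2-1|=O\big(\sqrt{m_4/N_j}\big)=o\big((K-j+1)^{-1/2}\big). \tag{10}$$

Along any sequence of indices $j<K$, the conditional law of $H_j$ thus converges in probability to $N(0,1)$. This settles the case of fixed $K$.

If $K\to\infty$, the inequalities of Hoeffding and Rosenthal give $\sup_j\mathbb EH_j^6=O(1)$. By uniform integrability, $\operatorname{var}(H_j^2\mid\mathcal F_j)\to2$ in $L^1$, uniformly in $j$. The martingale differences $(H_j^2-\sigma_j^2)/\sqrt{2K}$ therefore have conditional variances summing to $1+o_p(1)$ and third absolute moments summing to $o(1)$. Their sum is asymptotically standard normal (Hall & Heyde, 1980, Corollary 3.1). By (10), $\sum_{j<K}\sigma_j^2=K+o_p(\sqrt K)$. ∎

We apply Lemma 3, given the data, to the standardized values of $f$ in the pooled sample. Let $Z_0$ be $N^{-1/2}$ times the sum of the $N$ values of $f$, and let $\sigma^2$ be their sample variance. Then $Z_0=O_p(1)$ and $\sigma^2=1+O_p(\sqrt{\nu/N})$. The fourth sample moment is $O_p(\nu)$, and under strong regularity the sixth is $O_p(\nu^2)$. So the lemma applies whenever $\nu/n\to0$, and for the permuted groups

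$$\sum_{j=1}^KZ_j^2=\sigma^2L+Z_0^2. \tag{11}$$

Below we use without comment that a term which is $o_p(1)$ unconditionally is also negligible under $\mathbb P^\pi$, by Markov's inequality.

*Proof of Proposition 1.* Put $\varepsilon=\sqrt{\nu/n}$. Then $\sqrt K\varepsilon^2=O(1)$, so $\varepsilon\to0$ and $K\varepsilon^5\to0$. The exceptional events of Lemma 1(b) are therefore negligible. As $K=o(n^2)$, we also have

$$K(\varepsilon n^{-1/2}+\varepsilon^3)=o(\sqrt K). \tag{12}$$

Lemmas 1 and 2, together with $K\nu/N\le\varepsilon^2$, now give

$$\sum_j(t_j^2-Z_j^2)=B\sum_jn_j^{-1}+o_p(\sqrt K),\qquad N^{-1}\sum_jn_jW_j=1+O_p(\varepsilon),$$

$$N^{-1/2}\sum_j\sqrt{n_j}\,U_j=\frac{K(3b-a)}{\sqrt N}+O_p\big(1+\sqrt K(n^{-1/2}+\varepsilon^2)\big).$$

The leading term in the last line is $O(\sqrt K\varepsilon)$. Substituting in (9) and using (11) and (12), we obtain

$$Q^\pi=L+\sqrt{2K}\,\delta+o_p(\sqrt K).$$

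Lemma 3 gives the permutation distribution, and Lemma 1(b) gives the bound on $\delta$. The type I error follows from Theorem 1(a). ∎

*Proof of Theorem 1(b).* The condition $\Lambda\to0$ implies $K=o(n^2)$ and $\sqrt K\nu/n\to0$. If $K\to\infty$, apply Proposition 1. If $K$ is fixed, Lemma 1(a), (9) and (11) give $Q^\pi=L+o_p(1)$. For $K=2$, Lemma 1(a) also gives $T^\pi=H_1+o_p(1)$. Lemma 3 and part (a) complete the proof. ∎

### A Bounded Number of Groups

*Proof of Theorem 2, and of Theorem 1(c) for bounded $K$.* If $N\sqrt K/n^2\not\to0$, pass to a subsequence along which $K$ is fixed, $n^2/N\to\lambda<\infty$ and $n_K/N\to\theta>0$. For $K=2$ we have $\theta=1$. Give group 1 the law $P_1$ and unit $1$. Give all other groups the law $P_2$ and a unit $s$ with $s^2=o(n/N)$. For Theorem 1(c), take $P_1=P_2=\mathcal N_1$.

The pooled law satisfies $\tau^2(P)\sim\tau_1^2N/n$, and $\nu/n_K\to0$. Lemma 1(a), applied to the largest permuted group, gives

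$$\sqrt n(\hat\alpha_K^\pi-\alpha_0)=\frac{\tau_1Z_K}{\sqrt\theta}+o_p(1),\qquad n\hat v_K^\pi=\frac{\tau_1^2}{\theta}+o_p(1). \tag{13}$$

Given the data, $Z_K$ has mean $\sqrt\theta Z_0+o_p(1)$ and variance $1-\theta+o_p(1)$. Groups $2,\dots,K$ contribute $O(Ns^4/n)=o(1)$ to the variance of $Z_0$. Hence $Z_0=\sqrt n(\hat\alpha_1-\alpha_0)/\tau_1+o_p(1)$, which is asymptotically standard normal. Put

$$T^\pi_{1K}=\frac{\hat\alpha_1^\pi-\hat\alpha_K^\pi}{\sqrt{\hat v_1^\pi+\hat v_K^\pi}},\qquad\text{so that}\qquad Q^\pi\ge(T_{1K}^\pi)^2 .$$

*Case $\lambda=0$.* With probability at least $1-n^2/N$, the first permuted group contains no observation from group 1. It is then a simple random sample from the other groups. By Lemma 1(a) with $\nu=1$ and by (13),

$$T_{1K}^\pi=\frac{\tau_2Z'-\tau_1Z_K/\sqrt\theta}{\sqrt{\tau_2^2+\tau_1^2/\theta}}+o_p(1),$$

where $Z'$ is asymptotically standard normal given the data.

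For a sufficiently large constant $C$, consider the event $\{|Z_0|>C\}$, which has positive limiting probability. On this event, Chebyshev's inequality shows that $Q^\pi$ exceeds the median of $G_{K-1}$ with conditional probability at least $3/4-o_p(1)$. So the test is not uniformly valid.

For $K=2$ we have $Z_K=Z_0+o_p(1)$ and $T=Z_0+o_p(1)$. The conditional $\beta$-quantile of $T^\pi$ is therefore

$$\frac{\tau_2z_\beta-\tau_1Z_0}{\sqrt{\tau_1^2+\tau_2^2}}+o_p(1).$$

Up to an event of vanishing probability, $T$ exceeds this quantile exactly when $Z_0>\gamma z_\beta$. This proves Theorem 2(a).

*Case $\lambda>0$.* Here both laws are $\mathcal N_1$. With probability tending to $\lambda e^{-\lambda}$, independently of the data, the first permuted group contains exactly one observation $Y$ from group 1. Condition on this event.

Since $ns^2\to0$, the mean of this permuted group is $o_p(1)$, and the squared norms of its other $n-1$ centred vectors sum to $o_p(1)$. Hence

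$$\hat\alpha_1^\pi=\alpha_C(YY')+o_p(1),$$

where $\alpha_C(YY')\ne\alpha_0$ almost surely. By (1), $Y'A(\alpha_C(YY'))Y=0$, so $\hat v_1^\pi=o_p(1)$. Together with (13), this gives $|T_{1K}^\pi|\to\infty$ in probability.

Thus $\mathbb P^\pi(Q^\pi>x)\ge\lambda e^{-\lambda}-o_p(1)$ for every $x$. This proves Theorem 2(b) and again rules out uniform validity. ∎

### A Growing Number of Groups

*Proof of Theorem 3.* Let $n_K\le Cn$. For a constant $\lambda\ge1$, put

$$\mu=\min\{K,\;V^2,\;\lambda n/\sqrt K\}.$$

The assumptions imply $\mu\to\infty$ and $\sqrt K\mu/n\asymp\min\{\Lambda,\lambda\}$. Here and below, the implied constants do not depend on $\lambda$.

We construct configurations with $\nu=O(\mu)$ in which $\delta$ has the required sign and $|\delta|$ is at least of order $\sqrt K\mu/n$. Proposition 1 then gives the first assertion of each part. If $\Lambda\to\infty$, the second assertion follows by letting $\lambda$ increase sufficiently slowly.

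(a) Select groups one at a time until they contain a fraction $p\ge1/\mu$ of the observations. Then $p\le(1+C)/\mu$. Give these groups $s_j^2=v=p^{-1/2}\le V$, and give the others $s_j=1$.

The pooled averages of $s^2$, $s^4$ and $s^6$ are asymptotic to $1$, $2$ and $v$. Therefore

$$\nu\sim\frac1{2p},\qquad a^2\sim\frac{a_0^2}{8p},\qquad b=O(1),\qquad c=O(1),\qquad d=O(v).$$

By (2), $a_0$ is the skewness of $\chi_1^2-\chi_r^2/r$ with independent terms, so

$$a_0^2=\frac{8(k-2)^2}{k(k-1)}>0.$$

It follows that $B\sim2a^2$ and $(3b-a)^2\sim a^2$. Since $K^2/N\le\sum_jn_j^{-1}$, the shift $\delta$ is positive and of order $\sqrt K/(np)$. Equal sizes and $p=1/K$ give (3).

(b) Fix an integer $h\ge2$, to be chosen below, and let $w=Ch$. Select $h\lceil K/\mu\rceil$ groups and give them unit $1$. They contain a fraction $p\asymp1/\mu$ of the observations. Give the remaining groups a unit $s$ with $s^2=o(p)$. Let $\lceil K/\mu\rceil$ of the selected groups have law $\mathcal N_w$, and let all other groups have law $\mathcal N_1$.

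The average law of the selected observations is

$$P_*=(1-\eta)\mathcal N_1+\eta\,\mathcal N_w,\qquad \frac1{Ch}\le\eta\le\frac Ch .$$

Mark its constants with an asterisk. The form (2) has the same distribution under both components, so $a_*=a_0$. The constants $b_*$ and $d_*$ are convex combinations of those of the two components. Since the total score is normal in each component, the Cauchy–Schwarz inequality gives $|b_*|\le\sqrt3$ and bounds $d_*$ by a constant depending only on $k$. On the other hand, $\eta w\ge1$ implies

$$c_*=\frac{3(1-\eta+\eta w^2)}{(1-\eta+\eta w)^2}\ge\frac3{4\eta}\ge\frac{3h}{4C}.$$

We can thus fix $h$ so large that $B_*\le-1$.

For the whole sample, $\nu\sim1/p$ and

$$(\sqrt p\,a,\ \sqrt p\,b,\ pc,\ pd)=(a_*,b_*,c_*,d_*)+o(1).$$

Hence $B\le-1/(2p)$ eventually, and

$$\delta\le\frac{B}{\sqrt{2K}}\sum_j\frac1{n_j}\le-\frac{\sqrt K}{2\sqrt2\,Cnp}.\qquad∎$$

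Theorem 3(a), applied along a subsequence on which $\Lambda$ is bounded away from zero, proves the remaining case of Theorem 1(c).

### Uncentred Groups

*Proof of Theorem 4.* Let $R=1\pm h$ with equal probabilities, where $0<h<1$. Independently, let $E$ be uniform on $\{\pm e_1,\dots,\pm e_r\}$. Put $X=R(e_0+\beta E)$. Both $X$ and $-X$ have covariance matrix

$$\Sigma=h^2e_0e_0'+\frac{\beta^2(1+h^2)}r(I-e_0e_0').$$

The coefficient is $1-\beta^2(1+h^2)/(rh^2)$, and we choose $\beta>0$ so that it equals $\alpha_0$. The form (2), evaluated at $X-\mathbb EX$, is a nonzero multiple of $1-R^2/(1+h^2)$. This is not constant, so $T$ is asymptotically standard normal.

The pooled law $P$ is centred, with covariance matrix $\bar\Sigma=\Sigma+e_0e_0'$ and coefficient $\bar\alpha=1-\beta^2/r$. The bilinear form of $A(\bar\alpha)$ is proportional to

$$\langle x,y\rangle=x_0y_0-\beta^{-2}\sum_{i=1}^rx_iy_i ,$$

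and every observation satisfies $\langle x,x\rangle=0$. Put $q(u)=\int\langle x,u\rangle^2\,dP(x)$. Then $q(u)\ge(e_0'u)^2$.

Let $u_j/\sqrt n$ be the mean of permuted group $j$, so that $u_j=O_p(1)$. For each observation $x$ in this group,

$$\Big\langle x-\frac{u_j}{\sqrt n},\,x-\frac{u_j}{\sqrt n}\Big\rangle=-\frac{2\langle x,u_j\rangle}{\sqrt n}+\frac{\langle u_j,u_j\rangle}n .$$

By (1) and the definition of $\hat v_j$, there is a constant $C>0$ such that

$$n(\hat\alpha_j^\pi-\bar\alpha)=-C\langle u_j,u_j\rangle+o_p(1),\qquad n^2\hat v_j^\pi=4C^2q(u_j)+o_p(1).$$

The vector $(u_1+u_2)/\sqrt2$ is a function of the data and converges in law to $G_+\sim N(0,\Sigma)$. Given the data, $(u_1-u_2)/\sqrt2$ converges in law to $G_-\sim N(0,\bar\Sigma)$. Hence, with $G_+$ and $G_-$ independent,

$$|T^\pi|\ \xrightarrow{d}\ \Gamma=\frac{|\langle G_+,G_-\rangle|}{\sqrt{q(G_+)+q(G_-)}}\le\frac{|\langle G_+,G_-\rangle|}{|e_0'G_-|}.$$

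Here $e_0'G_-\sim N(0,1+h^2)$, while

$$\mathbb E\langle G_+,G_-\rangle^2=h^2(1+h^2)+(1+h^2)^2/r .$$

So $\Gamma\to0$ in probability as $h\to0$ and $r\to\infty$.

For $t>0$, both permutation critical values lie in $[-t,t]$ unless $\mathbb P^\pi(|T^\pi|\ge t)\ge\alpha/2$. By Markov's inequality, the lower limit of the rejection probability is at least

$$2\Phi(-t)-\frac2\alpha\,\mathbb P(\Gamma\ge t).$$

This exceeds $1-\eta$ if we first choose $t$ small, and then $h$ small and $r$ large. ∎

## References

Akritas, M. G., & Papadatos, N. (2004). Heteroscedastic one-way ANOVA and lack-of-fit tests. *Journal of the American Statistical Association, 99*, 368–382.

Barthe, F., Cordero-Erausquin, D., Ledoux, M., & Maurey, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices, 2011*, 2177–2216.

Carlen, E., Lieb, E. H., & Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods and Applications of Analysis, 13*, 1–18.

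Chen, X., Kiesel, J. W., & Woody, J. R. (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.

Chung, E., & Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Annals of Statistics, 41*, 484–507.

Cronbach, L. J. (1951). Coefficient alpha and the internal structure of tests. *Psychometrika, 16*, 297–334.

Feldt, L. S. (1969). A test of the hypothesis that Cronbach's alpha or Kuder–Richardson coefficient twenty is the same for two tests. *Psychometrika, 34*, 363–373.

Fogarty, C. B. (2021). Prepivoted permutation tests. arXiv:2102.04423.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences, 5*, 361–374.

Hall, P., & Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

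Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58*, 13–30.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens–Fisher problem. *Statistics & Probability Letters, 36*, 9–21.

Kulinskaya, E., Dollinger, M. B., & Bjørkestøl, K. (2011). Testing for homogeneity in meta-analysis I. The one-parameter case: Standardized mean difference. *Biometrics, 67*, 203–212.

Maydeu-Olivares, A., Coffman, D. L., & Hartmann, W. M. (2007). Asymptotically distribution-free (ADF) interval estimation of coefficient alpha. *Psychological Methods, 12*, 157–176.

Pauly, M., Brunner, E., & Konietschke, F. (2015). Asymptotic permutation tests in general factorial designs. *Journal of the Royal Statistical Society B, 77*, 461–473.

Pauly, M., Umlauft, M., & Ünlü, A. (2018). Resampling-based inference methods for comparing two coefficients alpha. *Psychometrika, 83*, 203–222. arXiv:1602.03727.

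Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics, 8*, 273–303.

Welch, B. L. (1951). On the comparison of several mean values: An alternative approach. *Biometrika, 38*, 330–336.
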